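# The Gumbel Law and the Critical Window for the RIP of Real and Complex Gaussian Matrices at All Growing Sublinear Sparsities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting distribution of the restricted isometry constant $\delta_k$ of an $m\times n$ real or complex Gaussian matrix when $k\to\infty$, $k/n\to0$ and $m/(k\log(n/k))$ tends to a positive constant. No other condition is placed on $k$. Around an implicitly defined center, $\delta_k$ has Gumbel fluctuations of order $1/m$, with an explicit scale. We deduce that, for fixed $\delta$ and $\varepsilon$, the probability of $\delta_k\le\delta$ rises from $\varepsilon$ to $1-\varepsilon$ within a bounded number of measurements. This window is half as long for complex matrices as for real ones.

**Keywords:** Restricted isometry property, complex Gaussian entries, Gumbel distribution, critical window.

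## 1 Introduction

In compressive sensing, a $k$-sparse vector in $\mathbb F^n$ is to be recovered from $m$ linear measurements. We treat $\mathbb F=\mathbb R$ ($\beta=1$) and $\mathbb F=\mathbb C$ ($\beta=2$) together. Call a matrix *standard* if its entries are i.i.d. centered Gaussians with $E|a_{ij}|^2=1$, circular in the complex case. For a standard $m\times n$ matrix $A$, let $A_S$ be the submatrix with columns in $S$. The restricted isometry property (RIP) of $A/\sqrt m$ is measured by

$$\delta_k=\max_{|S|=k}\left\|m^{-1}A_S^*A_S-\mathrm{Id}\right\|.$$

This constant is small when $m$ is a large multiple of $k\log(n/k)$ [2,3], and sharper bounds appear in [4]. Xu, Wang and Shim [1] bounded it in the complex case. They also compared its real and complex distributions by exhaustive search on small matrices.

In this work we identify these distributions. Gaussian concentration only bounds their width by $O(m^{-1/2})$. First-order limits are known for slowly growing $k$ [5], and for fixed $k$ with $m$ of order $\log n$ [6]. The published limit laws that we know concern minors of fixed size, for the Gaussian orthogonal ensemble [7] and, in size two, for Wishart matrices [8]. James and Lee [9] obtained a Gumbel law in a model that treats the supports as independent. For the related largest average submatrix, a Gumbel law is known for sublogarithmic $k$ [10].

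Two difficulties appear when $k$ grows. The supports of large norm come in clusters with no known description. Moreover, two typical supports share many columns once $k\gg\sqrt n$, so even different clusters are dependent.

Put $L=\log(n/k)$ and $I(x)=x-\log(1+x)$.

**Theorem 1.** Let $\delta>0$, and suppose that

$$k\to\infty,\qquad k/n\to0,\qquad \frac{2kL}{\beta m}\to I(\delta).\tag{1}$$

Then there are numbers $d_n\to\delta$ such that, for every real $y$,

$$P\left(\frac{\beta m\delta}{2(1+\delta)}\,(\delta_k-d_n)\le y\right)\to\exp(-e^{-y}).$$

**Theorem 2.** Let $\delta>0$, $k\to\infty$ and $k/n\to0$. There are real numbers $m_n\sim 2kL/(\beta I(\delta))$ such that, whenever $m-m_n$ is bounded,

$$P(\delta_k\le\delta)=\exp\left(-e^{-\beta I(\delta)(m-m_n)/2}\right)+o(1).$$

The centers $d_n$ and $m_n$ are defined through an expected number of local maxima. We do not give a closed formula for them.

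## 2 Proof of Theorem 1

We represent each cluster by its best support, called a peak. Lemmas 1–4 show that peaks are isolated. Lemma 5 gives an invariance which makes their heights a randomly shifted Poisson process. Lemmas 6–10 show that the shift is not random. The idea of identifying an extremal process through an invariance is used in [11,12].

We use two published inequalities for a centered Gaussian vector $g$.

* *Royen [13].* If $K,K'$ are closed symmetric convex sets, then $P(g\in K\cap K')\ge P(g\in K)P(g\in K')$.
* *Hargé [14].* If a centered vector $h$ has a log-concave density with respect to the law of $g$, then $E\Phi(h)\le E\Phi(g)$ for every convex $\Phi$.

A *support* is a $k$-subset of $\{1,\dots,n\}$. Put $d(S,S')=|S\setminus S'|/k$, $X(S)=\|A_S\|$ and $X=\max_SX(S)$. Almost surely the $X(S)$ are distinct. The top singular vectors of $A_S$ are $u\in\mathbb F^n$, supported on $S$, and $v\in\mathbb F^m$. Thus $Au=X(S)v$, and we put $M=vu^*$.

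Write $\langle A,M\rangle=\operatorname{Re}\operatorname{tr}(M^*A)$, so that $A$ has density proportional to $e^{-\beta\langle A,A\rangle/2}$. Let $p_u(\rho)$ be the sum of the $\rho k$ largest $|u_i|^2$, interpolated linearly. The letter $G$ denotes an independent standard matrix. Set

$$t_*=\sqrt{m(1+\delta)},\qquad \theta=\beta\left(t_*-\frac m{t_*}\right),\qquad b_0=\frac{(1+\delta)I(\delta)}{\delta^2}\in(0,1).$$

Positive constants $c,C$ may change from line to line, and $n$ is always large. An event is *negligible* if its probability is at most $e^{-cm}$. A quantity is $o_e(1)$ if, for every $\eta>0$, it exceeds $\eta$ in norm only on a negligible event.

By (1), nets of fixed mesh in dimension $O(k)$ have size $e^{o(m)}$, and $\binom n{\rho k}=e^{\rho kL+o(m)}$. Chi-square tails and union bounds therefore give the following standard facts.

**(a)** For a fixed set $R$ of at most $k$ columns and a fixed projection $\Pi$ of rank at most $k$, we have $G_R^*G_R=m\,\mathrm{Id}+o_e(m)$ and $\|\Pi G_R\|^2=o_e(m)$. Given $\eta>0$ there is $\varepsilon>0$ such that, outside a negligible event, both errors are at most $\eta m$ for all $|R|\le\varepsilon k$.

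**(b)** Locally uniformly in $z>0$, $P(X(S)^2>m(1+z))=e^{-\beta mI(z)/2+o(m)}$. Requiring also that another eigenvalue of $A_S^*A_S/m$ lies outside $[1-\eta,1+\eta]$ costs a further factor $e^{-c(\eta)m}$. (Use a net of orthonormal pairs, whose images are independent.) Hence, conditionally on $X(S)>t$ with $t=t_*+o(\sqrt m)$,

$$A_S^*A_S=m(\mathrm{Id}+\delta uu^*)+o_e(m).\tag{2}$$

**(c)** We have $\max_S\|G_S\|\le C\sqrt m$ with probability at least $1-e^{-m}$. The moments of $\max_S\|G_S\|/\sqrt m$ are bounded.

**Lemma 1.** Fix $\eta>0$, let $z$ range over a compact subset of $(0,\infty)$, and let $0\le x<z$. Let $H$ have $m$ rows and at most $k$ columns. Suppose its two largest squared singular values are at most $m(1+x)$ and $m(1+z/2)$. If $G$ has $j\ge1$ columns, then

$$P\left(\|[H,G]\|^2\ge m(1+z)\right)\le\exp\left(Cj-(1-\eta)\tfrac{\beta m}2\,(I(z)-I(x))\right).$$

*Proof.* Put $\lambda=m(1+z)$ and $\Gamma=(\lambda-HH^*)^{-1}$. The event says that $\|\Gamma^{1/2}G\|\ge1$. Fix a small $\eta'$. At the cost of a factor $e^{Cj}$, a net reduces the event to $g^*\Gamma g\ge1-\eta'$ for a standard vector $g$. With $s=(1-\eta')m(z-x)$, this has probability at most

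$$e^{-\beta s(1-\eta')/2}\det(\mathrm{Id}-s\Gamma)^{-\beta/2}.$$

All eigenvalues of $s\Gamma$ are at most $1-\eta'$. All but one are $O(s/m)$, and all but $k$ equal $s/\lambda$. So

$$-\log\det(\mathrm{Id}-s\Gamma)\le C+o(s)-m\log(1-s/\lambda).$$

By convexity of $I$,

$$s+m\log(1-s/\lambda)=m\big(I(z)-I(z-s/m)\big)\ge(1-\eta')m(I(z)-I(x)).$$

The errors $\eta's$ and $o(s)$ are absorbed because $I(z)-I(x)\ge(z-x)I(z)/z$. ∎

Suppose that $A_S^*A_S=m(\mathrm{Id}+\delta'uu^*)+o_e(m)$, with $\delta'\ge0$ bounded and $\|u\|\le1$. Suppose also that the other columns are standard and independent of $A_S$. Apply Lemma 1 to $H=A_{S\cap S'}$ and take a union bound. Simultaneously for all $S'$, with $\rho=|S\cap S'|/k$, we get

$$I\big((X(S')^2/m-1)_+\big)\le I(\delta'p_u(\rho))+(1-\rho)I(\delta)+o_e(1).\tag{3}$$

For $0\le b<1$, let $f_b$ be the density on $(b,\infty)$ proportional to $x^{\beta/2-1}e^{-ax}$, with $a>0$ chosen so that the mean is $1$. Let $p_b(\rho)$ be the integral over $(0,\rho)$ of its decreasing quantile function. Put $p=p_{b_0}$. The next inequality is a strict form of a constraint whose fixed-$k$ analogue appears in [7].

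**Lemma 2.** If $b_0\le b<1$ and $0<\rho<1$, then $I(\delta p_b(\rho))<\rho I(\delta)$.

*Proof.* Define $\bar p\ge0$ by $I(\delta\bar p(\rho))=\rho I(\delta)$, and put $q=I(\delta)/\delta$. Then $\bar p'=q+q/(\delta\bar p)$. So $\bar p'$ is the decreasing quantile function of a density $\bar f(x)\propto x^{-1}(x-q)^{-2}$ on $(b_0,\infty)$, with mean $1$.

The function $\log(\bar f/f_b)$ is strictly convex on $(b,\infty)$, so $\{\bar f<f_b\}$ is an interval. The two densities have equal mass and mean, which forces the sign pattern $+,-,+$ for $\bar f-f_b$. Their distribution functions therefore cross exactly once, and $\bar p'-p_b'$ is first positive and then negative. Its integral is zero, so $\bar p>p_b$ on $(0,1)$. ∎

Since $p(\rho)=O(\rho\log(1/\rho))$ near $0$, we can fix $\rho_0\in(0,1/10)$ such that

$$I\big(16(1+\delta)p(\rho)\big)<\rho I(\delta)\qquad(0<\rho\le2\rho_0).\tag{4}$$

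Call $S$ a *peak* if $X(S)\ge X(S')$ whenever $d(S,S')\le\rho_0$. Distinct peaks are more than $\rho_0$ apart. Let $\mu(t)$ be the expected number of peaks with $X(S)>t$.

Let $Q_t$ denote probability and expectation conditional on a fixed $S$ being such a peak. By symmetry, the expected sum of a quantity over these peaks is $\mu(t)$ times its $Q_t$-expectation. In Lemmas 3–5, $t$ is any sequence with $t=t_*+o(\sqrt m)$.

**Lemma 3.** We have $P(S\text{ is a peak}\mid X(S)>t)\ge e^{-Ck}$. Under $Q_t$, $\|p_u-p\|_\infty\to0$ in probability.

*Proof.* Condition on $X(S)>t$. The vector $u$ is uniform on the sphere of $\mathbb F^S$. So the numbers $x_i=k|u_i|^2$ form an i.i.d. sample from $f_0$ conditioned to have sum $k$.

Let $\mathcal E_b=\{\min x_i\ge b\}$ and $\Lambda(b)=\int f_b\log(f_b/f_0)$, a continuous function of $b$. Since $\log(f_b/f_0)$ is affine on $(b,\infty)$, we have $\prod f_0(x_i)=e^{-k\Lambda(b)}\prod f_b(x_i)$ on $\mathcal E_b$. The local central limit theorem gives $P(\mathcal E_b)=e^{-k\Lambda(b)+O(1)}$. It also shows that, given $\mathcal E_b$, each half of the sample has density at most a constant times that of an i.i.d. sample from $f_b$.

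Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each half, and recall that the sample mean is exactly $1$. It follows that $p_u\to p_b$ uniformly in probability given $\mathcal E_b$. Also, for each $\zeta>0$ there is $c(\zeta)>0$ such that, for every fixed $b$ close enough to $b_0$,

$$P(\|p_u-p\|_\infty>\zeta\mid\mathcal E_b)\le e^{-c(\zeta)k}.\tag{5}$$

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $A_S^*A_S$. By (2), we may assume that $\lambda_1/m$ is as close as we wish to $1+\delta$, and the other $\lambda_i/m$ to $1$. For $R\subsetneq S$,

$$\lambda_1-(\lambda_1-\lambda_k)\|u_R\|^2\le\|A_{S\setminus R}\|^2\le\lambda_1-(\lambda_1-\lambda_2)\|u_R\|^2.\tag{6}$$

We will use that $\beta m\delta^2/(2(1+\delta))\sim kL/b_0$.

First take $b>b_0$ and work on $\mathcal E_b$. Let $\varepsilon$ be small and $|S\setminus S'|=j\le\varepsilon k$. By (6) and Lemma 1,

$$P(X(S')\ge X(S)\mid A_S)\le e^{-(1+c)jL}.$$

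The expected number of such $S'$ with $X(S')\ge X(S)$ is at most

$$\sum_j\binom kj\binom nje^{-(1+c)jL}\le\exp(2ke^{-cL/2})=:N_0=e^{o(k)}.$$

By (3) and Lemma 2, with probability tending to one all $S'$ with $\varepsilon<d(S,S')\le1/2$ have $X(S')<X(S)$.

Call $S$ a *source* if $X(S)>t$ and the supports $S'$ with $d(S,S')\le1/2$ and $X(S')\ge X(S)$ number at most $4N_0$ and all lie within distance $\varepsilon$. Given $\mathcal E_b$, the support $S$ is a source with probability at least $1/2$. The best support within distance $\varepsilon$ of a source is a peak. Each peak arises from at most $4N_0$ sources, as one sees by considering the lowest of them. Taking expectations and letting $b\downarrow b_0$ gives

$$P(S\text{ is a peak}\mid X(S)>t)\ge e^{-k\Lambda(b_0)-o(k)}.\tag{7}$$

Now take $b<b_0$ and suppose that $x_i<b$. Let $g$ be a column outside $S$. Let $g_1$ be its component along the top left singular vector of $A_{S\setminus i}$, and $g_\perp$ the remainder. By the criterion in the proof of Lemma 1, replacing column $i$ by $g$ increases the norm if

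$$\frac{\|g_\perp\|^2}{\lambda_1}+\frac{|g_1|^2}{\lambda_1-\|A_{S\setminus i}\|^2}>1.$$

By (6) and the Gaussian tail, this has probability at least $e^{-(1-c)L}$. There are $n-k$ independent trials, so $S$ is a peak with probability at most $\exp(-ke^{cL}/2)$. Together with (5), this gives

$$P(S\text{ is a peak},\ \|p_u-p\|_\infty>\zeta\mid X(S)>t)\le e^{-cm}+e^{-ke^{cL}/2}+Ce^{-k\Lambda(b)-c(\zeta)k}.$$

For $b$ close to $b_0$, the ratio of this bound to (7) tends to zero. ∎

Since $k=o(m)$, an event that is negligible given $X(S)>t$ is also negligible under $Q_t$. Lemma 3 and (b) show that $\mu(t_*-\eta_n\sqrt m)\to\infty$ and $\mu(t_*+\eta_n\sqrt m)\to0$ if $\eta_n\to0$ slowly enough. By continuity we can choose $t_n$ with

$$\mu(t_n)=1,\qquad t_n=t_*+o(\sqrt m).$$

A *state* is a pair $(S',M')$ with $M'=v'w^*$, where $v',w$ are unit vectors and $w$ is supported in $S'$. Relative to $S$ and a small $\eta<\rho_0/20$, the state is *close* if $d(S,S')\le\eta$ and $\|M'-M\|_F\le\eta$. It is *remote* if $d(S,S')\ge1-\eta$. We call $S$ *$(\eta,\kappa)$-isolated* if every state with $\langle A,M'\rangle>t_*-\kappa\sqrt m$ is close or remote.

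**Lemma 4.** For every $\eta$ there is $\kappa\in(0,\eta)$ such that $Q_t(S\text{ is }(\eta,\kappa)\text{-isolated},\ X\le2t_*)\to1$.

*Proof.* The bound on $X$ follows from (3). Given $\eta'>0$, take $\varepsilon\le\eta$ small. By (a) and (2), the Gram matrix of $A_{S\cup S'}$ is within $\eta'm$ of $m(\mathrm{Id}+\delta uu^*)$ for all $S'$ with $d(S,S')\le\varepsilon$.

A state $v'w^*$ on such an $S'$ with value above $t_*-\kappa\sqrt m$ then has $|u^*w|^2\ge1-C(\eta'+\kappa)$, and $v'$ is nearly parallel to $Aw$. It is therefore close when $\eta'$ and $\kappa$ are small. For small $\kappa$, (3) and Lemmas 2 and 3 exclude the range $\varepsilon<d(S,S')<1-\eta$. ∎

The definition has the following immediate consequence.

**(S)** Let $S$ be $(\eta,\kappa)$-isolated with $X(S)\ge t_*-\kappa\sqrt m/4$, and let $\max_{S'}\|(A'-A)_{S'}\|\le\kappa\sqrt m/3$. Then the best support for $A'$ within distance $\eta$ of $S$ is a peak of $A'$, and its top state is close. Distinct peaks of $A$ give distinct peaks of $A'$.

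Define the *level* of $S$ as $Y(S)=\theta(X(S)-t)$. Let $Y_j^S$ be the largest $y$ for which there are $j$ supports of level at least $y$, more than $\rho_0$ apart, all at distance at least $1/2$ from $S$. Write $Y^S=(Y_1^S,Y_2^S,\dots)$.

A *test function* is a bounded, uniformly continuous $\varphi(y,y_1,\dots,y_j)\ge0$ that depends on each $y_i$ only through $\max(y_i,-B)$, for some $B$.

**Lemma 5.** For every real $s$ and every test function $\varphi$,

$$E\sum_{S\text{ peak}}\varphi(Y(S),Y^S)\ge e^{-s}E\sum_{S\text{ peak},\,Y(S)>0}\varphi(Y(S)+s,Y^S)-o(\mu(t)).$$

*Proof.* We raise a peak in a direction read from a noisy copy of $A$. Fix $\eta$, take $\kappa$ from Lemma 4, and fix $\sigma>0$ much smaller than $\kappa$. Put $\tilde A=A+\sigma G$. By (c) and (S), with $Q_t$-probability tending to one, $\tilde A$ has a peak $\tilde S$ whose top state $\tilde M$ is close. We claim that, with probability tending to one,

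$$\beta\langle A-G/\sigma,\tilde M\rangle=\theta\,(1+O(\sqrt\eta)).\tag{8}$$

In this proof the implied constants do not depend on $\eta,\kappa,\sigma$.

First, $\langle A,\tilde M\rangle=t_*(1+O(\eta))$. Next, $\langle G,\tilde M\rangle$ is a subgradient at $r=\sigma$ of the convex function

$$\psi(r)=\max_{d(S,S')\le\eta}\|(A+rG)_{S'}\|.$$

For fixed $r\in[\sigma/2,2\sigma]$, the matrix $(A+rG)/\sqrt{1+r^2}$ satisfies (3) with $\delta'=\delta/(1+r^2)$. For $\rho\ge1-\eta$ we have $p(\rho)\ge1-\eta$, so Lemma 2 gives

$$I(\delta'p(\rho))+(1-\rho)I(\delta)\le I(\delta'p(\rho))+I(\delta)-I(\delta p(\rho))\le I(\delta')+O(\eta r^2).$$

The choice $S'=S$ gives a matching lower bound. Hence $\psi(r)^2=m(1+\delta+r^2+O(\eta r^2))$ with probability tending to one. Comparing $r=\sigma$ with $r=\sigma(1\pm\sqrt\eta)$ yields $\langle G,\tilde M\rangle=\sigma(m/t_*)(1+O(\sqrt\eta))$. This proves (8).

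Now put $A'=A+(s/\theta)\tilde M$. By (S), $A'$ has a peak $S'$ with a close top state. Close states have inner products at least $1-2\eta^2$, so the level of $S'$ in $A'$ is $Y(S)+s+O(\eta)$.

Consider a support of level at least $-B$ in either matrix. It is at distance at least $1/2$ from $S$, or from $S'$, exactly when it is remote. In that case its level changes by at most $|s|(\sqrt{p_u(\eta)}+\eta)$. By Lemma 3 we may assume $p_u(\eta)\le2p(\eta)$. So the value of $\varphi$ at the new peak differs from $\varphi(Y(S)+s,Y^S)$ by an amount that vanishes with $\eta$.

Finally, condition on $\tilde A$. Then $A$ has density proportional to

$$\exp\left(-\tfrac\beta2\|A\|_F^2-\tfrac\beta{2\sigma^2}\|\tilde A-A\|_F^2\right).$$

For each peak $\tilde S$ of $\tilde A$, the map $A\mapsto A'$ is a fixed translation. Where (8) holds, the density at $A'$ is $e^{-s+O(\sqrt\eta)+o(1)}$ times the density at $A$. Change variables on the set of $A$ for which the above properties hold, and sum over $\tilde S$. No peak of the new matrix is counted twice, since a support lies within $2\eta$ of at most one peak of $\tilde A$. The discarded peaks have expected number $o(\mu(t))$. Let $n\to\infty$ and then $\eta\to0$. ∎

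Take $\varphi$ to be a cutoff in $y$ alone, and use both signs of $s$. This gives

$$\mu(t+s/\theta)/\mu(t)\to e^{-s}\qquad\text{for every }t=t_*+o(\sqrt m).\tag{9}$$

It follows that, for some $c>0$, $\mu(t+1/\theta)\le e^{-1/2}\mu(t)$ whenever $|t-t_*|\le c\sqrt m$. Otherwise a diagonal subsequence would contradict (9). Therefore

$$\mu(t_n+y/\theta)\le Ce^{-y/2}\qquad(0\le y\le cm).\tag{10}$$

From now on levels are measured from $t_n$, and we put $Q=Q_{t_n}$ and $Y=\theta(X-t_n)$. By (9), (10) and (c), $EY_+^2$ is bounded. For $y\ge0$ they also give

$$\limsup E(Y-y)_+\le e^{-y},\qquad E\sum_{S\text{ peak},\,X(S)\le2t_*}(Y(S)-y)_+\to e^{-y}.\tag{11}$$

The next two lemmas rule out a few heavily weighted columns, which different peaks could otherwise share. For $h\in\mathbb F^m$, let $F_S(h)$ be the maximum of $\langle A+hu^*,M'\rangle$ over close states. This is a convex function of $h$.

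**Lemma 6.** There is $\eta_0>0$ with the following property. For all $\eta\le\eta_0$ and $\kappa>0$ there is $x_0>0$ such that, for $0<x\le x_0$ and an independent standard vector $g$,

$$Q\left(S\text{ is }(\eta,\kappa)\text{-isolated},\ F_S(xg)>t_n\big(1+(1-\eta_0)x^2/2\big)\right)\le Ce^{-cmx^2}.$$

*Proof.* Let $q$ be the probability of this event given $A$. Put $z=\theta x/(24\beta)$. Replacing $g$ by $g+zv$ raises $F_S(xg)$ by at least $xz/2$. By the Cauchy–Schwarz inequality, the translated event has probability at least $q^2e^{-\beta z^2}$.

Realize $g$ as $Gu$. The matrix $G-gu^*$ has a symmetric law and is independent of $g$. So, with probability at least $q^2e^{-\beta z^2}/2$, the matrix $(A+xG)/\sqrt{1+x^2}$ has a close state of value greater than

$$t_n+\frac{xz}3-\frac{\eta_0t_nx^2}2\ge t_n+\frac{\theta x^2}{100\beta}.$$

The last inequality holds for a small $\eta_0$ depending only on $\delta$.

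For small $x_0$, (c) and (S) turn this state into a peak, distinct for distinct $S$. Without the conditioning, the new matrix is standard. Summing over $S$ and using (10), we obtain

$$\tfrac12e^{-\theta^2x^2/(576\beta)}\,Q[q^2]\le Ce^{-\theta^2x^2/(200\beta)}+e^{-m}.$$

For small $x_0$ this gives $Q[q]\le Q[q^2]^{1/2}\le Ce^{-cmx^2}$. ∎

**Lemma 7.** Under $Q$, the quantity $k^2\sum_i|u_i|^6$ is bounded in probability.

*Proof.* Fix $\eta$ much smaller than $\eta_0$, then $\kappa$ from Lemma 4, and then a sufficiently small $x_1>0$. Call a peak of positive level *good* if it is $(\eta,\kappa)$-isolated, $X\le2t_*$ and $\|u\|_\infty\le x_1$. By Lemmas 3 and 4, $Q(\text{good})\to1$. Let $n_\omega$ be the number of $i$ with $k|u_i|^2\ge\omega$. It suffices to prove that, for all $\omega$ above a fixed constant,

$$Q[n_\omega;\text{good}]\le Ck\omega^{-4}.\tag{12}$$

For $R\subset S$ with $|R|=9$, let $\Omega(S,R)$ consist of all matrices $AU$ of the following kind. The support $S$ is a good peak of $A$ with $k\|u_R\|^2\ge\omega$, and $U$ is unitary over $\mathbb F$ and acts only on the coordinates in $R$. This set is invariant under such $U$. Hence $u_R/\|u_R\|$ is uniform on it, up to a phase.

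A good peak has at least $k/2$ indices with $k|u_i|^2\le2$. Form $R$ from eight of them and one index counted by $n_\omega$. The resulting directions $u_R/\|u_R\|$ lie in a set of measure at most $C\omega^{-4}$. The directions whose coordinates all have modulus at least $1/4$ have a fixed positive measure. Thus

$$k^8\,Q[n_\omega;\text{good}]\le C\omega^{-4}\sum_{S,R}P\Big(\Omega(S,R),\ \min_{i\in R}|u_i|\ge\|u_R\|/4\Big).\tag{13}$$

We show that the sum is $O(k^9)$.

Rotation by $U$ preserves the values and distances of states whose support contains $R$. Any other state can be moved to such a support by deleting at most nine of its smallest coordinates outside $R$. This changes the state by $O(k^{-1/2})$ and its value by $o(\sqrt m)$. Hence $S$ is $(2\eta,\kappa/2)$-isolated on $\Omega(S,R)$.

By (S), there is a peak $S_1$ within distance $2\eta$ of $S$. It has positive level and is $(4\eta,\kappa/2)$-isolated. The pair $(S_1,R)$ determines $S$, because $S$ beats its $\rho_0$-neighbors that contain $R$. So the pairs with $R\subset S_1$ contribute at most $k^9\mu(t_n)=k^9$.

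Suppose instead that $R'=R\setminus S_1$ is nonempty. Write $u=(w+h)/\sqrt{1+\|h\|^2}$, where $h$ is supported on $R'$ and the unit vector $w$ vanishes there. The state $(S,vw^*)$ is $4\eta$-close to $S_1$. So the top right vector $u_1$ of $S_1$ satisfies $|u_1^*w|\ge1-8\eta^2$.

Define $F'$ like $F_{S_1}$, with parameter $4\eta$, but using only states that vanish on $R'$. It does not depend on $A_{R'}$. Since $\langle A,vu^*\rangle>t_n$, the choice $h'=h/(u_1^*w)$ shows that

$$F'(A_{R'}h')>t_n\sqrt{1+(1-\eta)\|h'\|^2}\quad\text{for some }h'\text{ with }\tfrac14\sqrt{\omega/k}\le\|h'\|\le5x_1.\tag{14}$$

Fix $S_1$ and $R$, and condition on the columns outside $R'$. The complement of (14) is symmetric and convex in $A_{R'}$. So is the event that $S_1$ is an isolated peak of positive level. By Royen's inequality, replacing $A_{R'}$ in (14) by an independent copy can only increase the probability that this event and (14) both occur. We may then replace $F'$ by the larger function $F_{S_1}$.

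Cover the range of $\|h'\|$ by radii $x$ in geometric progression with ratio $1+\eta$. The ball of radius $x$ in $\mathbb F^{R'}$ lies in the convex hull of a bounded number of points of norm $(1+\eta)x$. By convexity, (14) implies the inequality of Lemma 6 at one of these points. Summing that lemma over the radii gives $Ce^{-c\omega L}$.

There are at most $n^9=k^9e^{9L}$ sets $R$. So these pairs also contribute $O(k^9)$ once $\omega$ is large. Now (13) gives (12). ∎

The next lemma removes the conditioning on being a peak, without any description of the cluster.

**Lemma 8.** For every convex $\Phi$,

$$E\big[\Phi(A)\mid S\text{ is a peak},\,X(S),\,M\big]\le E_G\,\Phi(G+X(S)M).$$

*Proof.* Given $X(S)=\tau$ and $M$, the matrix $A-\tau M$ lies in the subspace $V=\{N:N_Su=0,\ v^*N_S=0\}$. Its columns outside $S$ are standard. Its block on $S$ is an $(m-1)\times(k-1)$ matrix $H$ from $u^\perp$ to $v^\perp$.

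By the joint density of Wishart eigenvalues, the density of $H$ relative to the standard Gaussian law is proportional to

$$\det(\tau^2-H^*H)^\beta\,1_{\{\|H\|<\tau\}}.$$

This is log-concave, since the determinant is a constant multiple of $\det\begin{pmatrix}\tau&H\\H^*&\tau\end{pmatrix}$. Being a peak adds only the convex constraints $\|A_{S'}\|\le\tau$.

The conditional law is invariant under sign changes of the columns outside $S$. It is also invariant under left multiplication by $2vv^*-\mathrm{Id}$, which sends $H$ to $-H$. So $A-\tau M$ is centered. Hargé's inequality compares it with the projection of $G$ onto $V$, and Jensen's inequality compares that projection with $G$. ∎

**Lemma 9.** For every $C_0$ there is $\eta_1>0$ with the following property. Fix $\varepsilon\in(0,1]$. Let $u,u'$ be $k$-sparse, of norm at most one, with

$$p_u(\rho)p_{u'}(\rho)\le\eta_1^2\rho\qquad(\rho\le\varepsilon).$$

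Let $w$ be a uniform signed permutation of $u$, let $v$ be an independent uniform unit vector, and let $v'$ be a fixed unit vector. Then, uniformly in $u,u'$ and $0\le s\le C_0m$,

$$E\left[e^{s\langle vw^*,v'u'^*\rangle};\ |\operatorname{supp}w\cap\operatorname{supp}u'|\le\varepsilon k\right]\le1+o(1).$$

*Proof.* Put $a=w^*u'$. The average over $v$ is at most $e^{C_0^2m|a|^2}$. On the stated event $|a|\le\eta_1\sqrt\varepsilon$. Also $mE|a|^2\le m/n\to0$. By uniform integrability, it suffices to prove that, with $C_1=C_0^2+1$,

$$P(|a|\ge\alpha)\le4e^{-C_1m\alpha^2}\qquad(0<\alpha\le\eta_1\sqrt\varepsilon).$$

Delete the $\lfloor\alpha^2k\rfloor$ largest entries of both $u$ and $u'$. This changes $a$ by at most $2\eta_1\alpha\le\alpha/2$. The remaining entries satisfy $|u_i||u'_j|\le\eta_1/(\alpha k)$. Take $\lambda=8C_1m\alpha$. If $\eta_1$ is small, then $\lambda|u_i||u'_j|\le L/2$ for these entries.

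Let $a'$ be the real or imaginary part of the remaining inner product. A uniform permutation $\pi$ matches $l\le k$ prescribed pairs with probability at most $(n-k)^{-l}$. Expanding the product below therefore gives

$$Ee^{\pm\lambda a'}\le E\prod_i\cosh(\lambda|u_i||u'_{\pi(i)}|)\le\exp\left(\frac{\lambda^2e^{L/2}}{n-k}\right)=e^{o(m\alpha^2)}.$$

Markov's inequality at $\pm a'\ge\alpha/4$ completes the proof. ∎

**Lemma 10.** For all $y\ge0$ and $B>0$, $\ \limsup Q\big[\min\{(Y_1^S-y)_+,B\}\big]\le e^{-y}$.

*Proof.* By Lemmas 3, 4 and 7, we may discard a set of arbitrarily small $Q$-probability and assume that

$$\tau:=X(S)\le2t_*,\qquad\|p_u-p\|_\infty=o(1),\qquad k^2\sum|u_i|^6\le D,$$

with $D$ fixed. These conditions involve only $X(S)$ and $M$. Take $\eta_1$ from Lemma 9 with $C_0=16\beta(1+\delta)$, and put $K=D/\eta_1^2$. For a small $\varepsilon\le\rho_0$ chosen below, define the convex function

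$$W_S(A)=\max_{|S'\cap S|\le\varepsilon k}(Y(S')-y)_+.$$

By Lemma 4, it equals $(Y_1^S-y)_+$ with $Q$-probability tending to one.

Split $u=u_1+u_2$, where $u_2$ holds the entries with $k|u_i|^2>K$. By Lemma 8 and convexity, the conditional expectation of $W_S$ is at most

$$\tfrac12EW_S(G+2\tau vu_1^*)+\tfrac12EW_S(G+2\tau vu_2^*).$$

We bound each expectation by $e^{-y}+o(1)$.

*The term with $u_2$.* We have $p_{u_2}(\rho)\le\min(D/K^2,D^{1/3}\rho^{2/3})$. Hence $p_{u_2}(\rho)^2\le D\rho/K=\eta_1^2\rho$.

Bound $W_S$ by $(Y-y)_+$. Its expectation is unchanged if $v$ is made uniform and $u_2$ is given a uniform signed permutation. Let $\ell$ be the density of the resulting mixture relative to the standard law. Then $E\ell^2=Ee^{4\beta\tau^2\langle vw^*,v'u_2^*\rangle}$, where $w$ is a uniform signed permutation of $u_2$. Lemma 9, with its $\varepsilon$ equal to $1$, gives $E(\ell-1)^2\to0$. Since $EY_+^2$ is bounded, (11) gives the required estimate.

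*The term with $u_1$.* Put $A'=G+2\tau vu_1^*$. Suppose $W_S(A')>0$, and let $S'$ attain the maximum, with top right vector $u'$. We claim that, outside a negligible event,

$$S'\text{ is a peak of }A',\qquad\|A'_{S'}\|\le2t_*,\qquad p_{u'}(\varepsilon)\le\eta_1^2/K.\tag{15}$$

The matrix $A'$ satisfies (3) with the vector $u_1$ and $\delta'\le16(1+\delta)$. By (4), the supports sharing between $\varepsilon k$ and $2\rho_0k$ columns with $S$ have norm below $t_n$. So $S'$ is a peak.

Next, $\|A'_{S'}-G_{S'}\|\le4t_*\sqrt{K\varepsilon}$. Given $\eta>0$, take $\varepsilon$ small and apply (a), (b) and a union bound to $G$. The largest eigenvalue of $A'^*_{S'}A'_{S'}/m$ is then within $\eta$ of $1+\delta$, and the smallest is at least $1-\eta$. Any $\lceil\varepsilon k\rceil$ columns of $A'_{S'}$ have squared norm at most $(1+\eta)m$. Restricting to the largest entries of $u'$ gives $\delta p_{u'}(\varepsilon)\le2\eta$. This proves (15).

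The negligible event contributes $o(1)$, by (c). On its complement, bound $W_S(A')$ by the sum of $(Y(S')-y)_+$ over all $S'$ that satisfy (15) and $|S'\cap S|\le\varepsilon k$.

The density of $A'$ relative to the standard law is

$$\exp\big(2\beta\tau\langle A,vu_1^*\rangle-2\beta\tau^2\|u_1\|^2\big),$$

which is convex in $A$. Apply Lemma 8 again, now at the peak $S'$ with top state $M'$. It bounds the conditional expectation of this density by $e^{2\beta\tau X(S')\langle M',vu_1^*\rangle}$.

Average over a uniform $v$ and a uniform signed permutation of $(S,u_1)$. This does not change $EW_S(A')$. Since $p_{u_1}(\rho)\le K\rho$, (15) allows us to use Lemma 9. Thus $EW_S(A')$ is at most the second expression in (11), up to an error $o(1)$. ∎

We can now finish the proof. Let $\xi_n$ be the point process of the levels of all peaks. By (9), $E\xi_n(y,\infty)\to e^{-y}$. So we may pass to a subsequence along which $\xi_n$ converges in law to a process $\xi$, with no points escaping to $+\infty$.

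For fixed $B$, Lemma 4 shows that the expected number of non-isolated peaks above level $-B$ tends to zero. Suppose there are none. Any support above $-B$ leads to a peak by upward steps of length at most $\rho_0$, and isolation keeps the whole path within $\eta$ of that peak. Hence, for each peak $S$ above $-B$, those $Y_j^S$ that exceed $-B$ are exactly the ordered levels of the other peaks above $-B$.

Apply Lemma 5 at a lower threshold, with both signs of $s$. For test functions that vanish when $y\le-B$, we get

$$E\sum_{S\text{ peak}}\varphi(Y(S),Y^S)=e^{-s}E\sum_{S\text{ peak}}\varphi(Y(S)+s,Y^S)+o(1).\tag{16}$$

We next check that no expected mass is lost in the limit. For $b>0$, Lemma 10 gives $Q(Y_1^S>b+1)\le e^{-b}+o(1)$. By (16) with $s=b+4$, the probability $Q(Y_1^S\le b+1,\ Y_j^S>-B)$ is, up to $o(1)$, at most $e^{b+4}$ times the expected number of peaks with

$$Y(S)>b+3,\qquad Y_1^S<b+2,\qquad Y_j^S>-B-1.$$

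At most one isolated peak has these properties. The probability that there is one is at most $P(\xi_n(-B-1,\infty)\ge j)+o(1)$. Therefore

$$\limsup Q(Y_j^S>-B)\le e^{-b}+e^{b+B+5}/j.$$

Letting $j\to\infty$ and then $b\to\infty$ makes the right side vanish. Another use of (16) gives

$$E[\xi_n(-B,\infty);\ \xi_n(-B,\infty)>j]\le e^{B+1}Q(Y_j^S>-B-1)+o(1).$$

So the counts are uniformly integrable. Thus $E\xi(y,\infty)=e^{-y}$, and (16) passes to the limit.

The limiting identity concerns the expected counting measure of the pairs (a point $x$ of $\xi$, the remaining points). It says that this measure is a product whose first factor is $e^{-x}dx$. This is a classical characterization of mixed Poisson processes [15]. Indeed, given the points below $y$ and the number above $y$, the points above $y$ are i.i.d. with density $e^{y-x}$. Hence $e^y\xi(y,\infty)$ is a reversed martingale as $y\to-\infty$, with a limit $Z$ of mean $1$. Given $Z$, the process $\xi$ is Poisson with intensity $Ze^{-x}dx$.

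By the Mecke formula, Lemma 10 becomes

$$E\left[Z\int_y^{y+B}\big(1-e^{-Ze^{-x}}\big)\,dx\right]\le e^{-y}.$$

Multiply by $e^y$, let $y\to\infty$, and then let $B\to\infty$. Fatou's lemma gives $EZ^2\le1$. Since $EZ=1$, we have $Z=1$ almost surely. This holds for every subsequential limit, and the best support is a peak. So

$$P(Y\le y)\to\exp(-e^{-y}).\tag{17}$$

It remains to consider the smallest singular values. Since $I(-x)>I(x)$ on $(0,1)$ and $I(-x)\to\infty$ as $x\to1$, there is $z\in(0,\min(\delta,1))$ with $I(-z)>I(\delta)$. By a net and a union bound, all eigenvalues of all $A_S^*A_S/m$ exceed $1-z$ with probability tending to one. Thus $\delta_k=X^2/m-1$ with probability tending to one.

Take $d_n=t_n^2/m-1$. Since $\theta m/(2t_*)=\beta m\delta/(2(1+\delta))$, Theorem 1 follows from (17). ∎

## 3 Proof of Theorem 2 and Discussion

Write $\mu_m$ for the function $\mu$ with $m$ rows. Put $\nu(m)=\mu_m(\sqrt{m(1+\delta)})$ and $m_0=2kL/(\beta I(\delta))$. For $m\sim m_0$, (9) and (17) give

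$$P(\delta_k\le\delta)=e^{-\nu(m)}+o(1).\tag{18}$$

We claim that

$$\nu(m+1)/\nu(m)\to e^{-\beta I(\delta)/2}.\tag{19}$$

Let $q=\beta\delta/(2(1+\delta))$. By (9), raising the squared threshold by $h$ multiplies $\mu$ by $e^{-qh}+o(1)$. Below, $g$ is a standard scalar.

First append an independent row. For a peak $S$, testing with $u$ shows that $X(S)^2$ increases by at least an independent copy of $|g|^2$. The enlarged block still satisfies (2). So (3) and Lemmas 2 and 3 show that, with $Q_t$-probability tending to one, all supports at distance between $\eta$ and $1/2$ from $S$ remain lower than $S$. The best support within $\eta$ of $S$ is then a peak of the new matrix, and distinct $S$ give distinct peaks. Truncating $|g|^2$ and then removing the truncation, we obtain

$$\liminf\frac{\nu(m+1)}{\nu(m)}\ge e^{-q(1+\delta)}\,Ee^{q|g|^2}=e^{-\beta\delta/2}(1+\delta)^{\beta/2}.$$

Conversely, delete the last of $m+1$ rows. The squared norm of a peak falls by at most $X(S)^2|v_{m+1}|^2$. Under $Q_t$, the vector $v$ is uniform and independent of $X(S)$. So this bound converges in law to $(1+\delta)|g|^2$, independently of the level. No support gains norm, so each isolated peak again gives its own peak. Hence

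$$\liminf\frac{\nu(m)}{\nu(m+1)}\ge e^{q(1+\delta)}\,Ee^{-q(1+\delta)|g|^2}=e^{\beta\delta/2}(1+\delta)^{-\beta/2}.$$

These two bounds prove (19).

By Theorem 1, $P(\delta_k\le\delta)$ tends to $0$ when $m\sim(1-\varepsilon)m_0$ and to $1$ when $m\sim(1+\varepsilon)m_0$. So it crosses $1/2$ between two consecutive integers $m',m'+1\sim m_0$. By (18) and (19), $\log\nu(m')$ is bounded. Put

$$m_n=m'+\frac{2\log\nu(m')}{\beta I(\delta)}.$$

Theorem 2 now follows from (18) and (19). ∎

The two theorems make the comparison in [1] precise in the regime (1). For the same $m,n,k$, the limiting constants satisfy $I(\delta_{\mathbb C})=I(\delta_{\mathbb R})/2$. Their ratio $\delta_{\mathbb C}/\delta_{\mathbb R}$ lies between $1/2$ and $1/\sqrt2$. For small constants it approaches the factor of about $0.7$ reported there. Each distribution has width of order $1/m$, so the two separate completely.

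As an example, take $\delta=1/3$, the sharp threshold on $\delta_k$ for $\ell_1$ recovery [16]. The limiting curve of Theorem 2 rises from 1% to 99% over about 268 real measurements, or about 134 complex ones. These numbers depend on neither $k$ nor $n$.

Theorem 1 holds along every sequence satisfying (1), so it also has a uniform form. Given $\delta,\varepsilon>0$, there are $k_0$ and $\gamma_0>0$ with the following property. If $k_0\le k\le\gamma_0n$ and $m=\lceil m_0\rceil$, then $\delta_k$, suitably centered and scaled as in Theorem 1, is within Kolmogorov distance $\varepsilon$ of the Gumbel law. Otherwise a sequence of counterexamples would contradict the theorem. This covers small linear sparsity up to the error $\varepsilon$. We do not claim an exact limit law at fixed $k/n$.

## 4 Conclusion

When $k\to\infty$, $k=o(n)$ and $m$ is asymptotically proportional to $k\log(n/k)$, the isometry constant of a real or complex Gaussian matrix has Gumbel fluctuations of order $1/m$. For a fixed target constant, the RIP therefore sets in over a bounded number of measurements. Within this window, one complex measurement has the effect of two real ones. An explicit formula for the centering remains open, as does the limit law of the lower isometry constant by itself.
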